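\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\bar{\xi}}

\title{Backward replay with alternating contrast from a small excess of
depression in spike-timing-dependent plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Spike-timing-dependent plasticity (STDP) strengthens the connections that
point forward along a sequence and weakens those that point backward. In the
synchronous binary network of Matsumoto and Okada, an imbalance between
long-term potentiation (LTP) and long-term depression (LTD) has been studied
as an obstacle to retrieval. We prove that an excess of LTD of relative size
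$O(1/p)$, where $p$ is the number of patterns, can make this network replay
its sequence \emph{backward} for all time. The threshold is constant and
negative, and every second state is near the complement of its pattern. For
the one-step STDP window at small positive loading rates, we determine which
generic thresholds and imbalances give backward replay from a stored pattern.
For the same window and Bernoulli patterns of firing rate $f\le1/3$, we show
that such replay needs an excess of LTD at every loading rate. Finally, for
finite windows that peak at lag one and thresholds in an explicit range, we
find the storage capacities in both directions as $f\to0$, with their
constants. If all patterns have the same size, one weight matrix attains, in
each direction, the asymptotic forward capacity of the precisely balanced
network.

\section*{Keywords}
spike-timing-dependent plasticity; long-term depression; reverse replay;
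associative memory; sparse coding; storage capacity

\section{Introduction}
Experiments have shown that a synapse is potentiated when the presynaptic
spike comes shortly before the postsynaptic one, and is depressed when the
order is reversed \citep{Markram97,Bi98}. This rule explains how a network can
repeat a sequence in the order in which it was experienced. The hippocampus,
however, also replays sequences in the opposite order \citep{Foster06}. Models
of reverse replay have therefore mostly used temporally symmetric plasticity
\citep{Haga18,Ecker22}. Recently, \citet{Reich26} obtained it from an
asymmetric rule. In their neural field, a transmission delay lets a wave on a
ring travel at several speeds, some of them negative. They studied this wave
by a one-mode approximation, linear stability analysis and simulation. Their
model has no extensive set of random memories, so the question of storage
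capacity does not arise in it.

Forward retrieval of random patterns has been examined by many authors. For
the covariance rule, the capacity grows as $1/(f|\ln f|)$ when the firing rate
$f$ is small \citep{Tsodyks88,Kitano98}. Using statistical neurodynamics,
which assumes that the cross-talk noise is Gaussian, \citet{MO02} found that
precisely balanced STDP behaves like the covariance rule. \citet{MO04} then
multiplied the LTD by $1+\epsilon$. They observed that this shifts every
internal potential in proportion to the activity, and concluded that the
capacity of $N$ neurons falls as $1/(N\epsilon)$.

In this paper, we ask whether the imbalance lets their network do anything
that the balanced network cannot. We find that it lets the network run
backward. When the threshold is negative and $\xi^\mu$ is presented, nearly
all neurons fire except those of $\xi^{\mu-1}$, which are inhibited through
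the depressed synapses. Their silence releases the neurons of $\xi^{\mu-2}$
from inhibition. At the same moment the high activity, acting through the
excess of LTD, silences the other neurons. Thus the state follows,
approximately,
\begin{equation}
\xi^{0}\to\one-\xi^{-1}\to\xi^{-2}\to\one-\xi^{-3}\to\cdots .
\label{eq:orbit}
\end{equation}
No symmetric synapses, adaptation, additional delays or time-dependent inputs
are added to the model.

We prove three results on replay started from a stored pattern. For the
original window at small loading rates, Theorem~\ref{th:phase} gives necessary
and sufficient conditions for replay in each direction, off finitely many
lines in the parameter plane. Theorem~\ref{th:need} shows that the original
model with $f\le1/3$ does not replay backward without an excess of LTD,
whatever the threshold and the loading rate. Theorem~\ref{th:cap} gives the
capacities in the sparse limit, for finite windows that peak at lag one and an
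explicit range of thresholds. None of the proofs assumes Gaussian noise, and
replay is established for infinitely many steps. To our knowledge, even the
forward capacity of this model had not been proved.

Section 2 describes the model. Section 3 derives an exact reversal symmetry
and a decomposition of the internal potential. Section 4 contains the three
theorems, and section 5 discusses them. The estimates of the cross-talk noise
are derived in the Appendix.

\section{Model}
The state $x(t)\in\{0,1\}^N$ is updated synchronously by
\begin{equation}
u(t)=Jx(t),\qquad x_i(t+1)=F(u_i(t)-\theta),
\end{equation}
where $F(u)=1$ for $u\ge0$ and $F(u)=0$ otherwise. The memory patterns
$\xi^\mu\in\{0,1\}^N$ are indexed modulo $p=\lfloor\alpha N\rfloor$, and
$\alpha>0$ is the loading rate. We take $0<f<1/2$ and write
\[
v=f(1-f),\qquad \bx^\mu=\xi^\mu-f\one .
\]
Except in section 3.1, the patterns are independent and come from one of two
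ensembles. \emph{Bernoulli patterns} have independent entries of mean $f$.
\emph{Fixed-size patterns} are uniform among the vectors with exactly $fN$
ones; here $f$ is rational and $fN$ is an integer.

The synaptic weights are
\begin{equation}
J=\frac1{Nv}\sum_{\mu}\sum_{k=1}^K
w_k\bigl(\xi^{\mu+k}-(1+\epsilon)\xi^{\mu-k}\bigr)(\xi^\mu)^\top .
\label{eq:J}
\end{equation}
The time window satisfies $w_1=1$ and $0\le w_k<1$ for $k\ge2$. We put
$\omega=\sum_kw_k^2$ and $w_*=\max_{k\ge2}w_k$, with $w_*=0$ if $K=1$. The
model of \citet{MO04} is the case $K=1$ with Bernoulli patterns. Their law
$\alpha_C=O(1/(N\epsilon))$ identifies $1/p$ as the relevant scale of
$\epsilon$. We therefore hold
\begin{equation}
g=\frac{f}{1-f}\,\epsilon p\sum_kw_k
\end{equation}
fixed as $N\to\infty$, together with $f$, $\alpha$, $\theta$ and the window.
An excess of LTD means $g>0$. ``With high probability'' (w.h.p.) means with
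probability tending to $1$ as $N\to\infty$.

The activity, the overlaps and the Hamming distance are
\[
q(x)=\frac1N\sum_ix_i,\qquad m^\mu(x)=\frac{\bx^\mu\cdot x}{Nv},\qquad
d(x,y)=\frac1N\sum_i|x_i-y_i| .
\]
The distance $D=\min(d,1-d)$ identifies a state with its complement. We say
that the network \emph{replays forward} (upper sign) or \emph{replays
backward} (lower sign) if, w.h.p., the trajectory from $x(0)=\xi^0$ satisfies
\begin{equation}
D(x(t),\xi^{\pm t})\le f/2\qquad\mbox{for all }t\ge0 .
\label{eq:replay}
\end{equation}
The silent state is at distance about $f$ from each pattern, so it does not
meet this criterion. The storage capacity $\alpha_C^\pm$ is the loading rate
at which replay first fails. That is, it is the supremum of the numbers
$a\ge0$ such that replay occurs for all $0<\alpha<a$.

\section{Theory}
\subsection{The Case where the Patterns are Exactly Regular}
We begin with an identity that holds at finite $N$ and explains
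\eqref{eq:orbit}. For $\pm1$ neurons with parallel updating and zero
threshold, it is well known that changing the sign of $J$ inverts every second
state \citep[see][]{Coolen01}. In the present model, changing the sign of $J$
also reverses the stored sequence, and the imbalance makes the same
transformation available at a nonzero threshold.

\begin{proposition}
Suppose that each pattern has $fN$ active neurons and each neuron is active in
$fp$ patterns. Let $\epsilon>-1$ and $\theta=-g/2$. Let $y(t)$ be the
trajectory from $y(0)=x(0)$ of a second network, which has learned the
reversed sequence $(\xi^{-\mu})_\mu$ with imbalance $-\epsilon/(1+\epsilon)$
and has threshold $g/(2+2\epsilon)$. As long as no potential equals its
threshold, $x(t)=y(t)$ for even $t$ and $x(t)=\one-y(t)$ for odd $t$.
\end{proposition}

\begin{proof}
Let $\tilde J$ and $\tilde\theta$ belong to the second network. Equation
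\eqref{eq:J} gives $(1+\epsilon)\tilde J=-J$ and $J\one=-g\one=2\theta\one$.
Hence, for every $y$,
\[
(1+\epsilon)(\tilde Jy-\tilde\theta\one)=-(Jy-\theta\one)
=J(\one-y)-\theta\one .
\]
The first equality handles the steps from even times, and the second handles
the steps from odd times.
\end{proof}

\subsection{The Case where the Patterns are Random}
For random patterns and general thresholds we need estimates. Below, $o(1)$
denotes a quantity that tends to $0$ in probability as $N\to\infty$. For a
vector, this refers to its largest component in absolute value.

At $\epsilon=0$ the terms containing $f\one$ cancel around the cycle, and $J$
equals the antisymmetric matrix
\begin{equation}
A=\sum_\nu\sum_{k=1}^K\frac{w_k}{Nv}
\bigl(\bx^{\nu+k}(\bx^\nu)^\top-\bx^\nu(\bx^{\nu+k})^\top\bigr).
\label{eq:A}
\end{equation}
We call each summand a \emph{link}. With
$\Delta^\nu=\sum_kw_k(\xi^{\nu+k}-\xi^{\nu-k})$, we have
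$Ax=\sum_\nu m^\nu(x)\Delta^\nu$.

The average $p^{-1}\sum_\mu\xi_i^{\mu-k}\xi_j^\mu$ has mean $f^2$, and it
changes by at most $2/p$ when one pattern is replaced. By the bounded
differences inequality \citep{McDiarmid89}, it equals $f^2+o(1)$ uniformly in
$i,j,k$. Therefore
\begin{equation}
Jx=Ax-g\,q(x)\one+o(1)\qquad\mbox{uniformly in }x\in\{0,1\}^N .
\label{eq:comp}
\end{equation}
The second term is the compensation term of \citet{MO04}.

We also use the following fact without further comment. For fixed $n$, the
empirical joint distribution of any $n$ distinct patterns is that of
independent Bernoulli$(f)$ variables, up to a uniform $o(1)$. This follows by
applying the inequality of \citet{Hoeffding63}, which holds with or without
replacement, to one pattern at a time.

Next we introduce the states near which the trajectory will stay. The
\emph{sparse frames at $\mu$} are $\xi^\mu$ and the two componentwise products
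\[
y^\mu_\pm=\xi^\mu(\one-\xi^{\mu\mp2}).
\]
The \emph{dense frames} are their complements. Up to $o(1)$, the frame
$y_\pm^\mu$ has activity $v$, overlap $1-f$ with $\xi^\mu$, overlap $-f$ with
$\xi^{\mu\mp2}$, and no other overlap. We define the \emph{signal} of a frame
by
\[
S(\xi^\mu)=\Delta^\mu,\qquad
S(y^\mu_\pm)=(1-f)\Delta^\mu-f\Delta^{\mu\mp2},\qquad
S(\one-\hat x)=-S(\hat x).
\]
Call $\xi^\nu$ \emph{near $\mu$} if $\nu$ is within $K+2$ of $\mu$ on the
cycle. Let $A^\mu$ be the sum of the links that contain no pattern near $\mu$.
The \emph{cross-talk noise} of a frame $\hat x$ at $\mu$ is
$z(\hat x)=A^\mu\hat x$. The matrix $A-A^\mu$ has a bounded number of links,
so $(A-A^\mu)\hat x=S(\hat x)+o(1)$. Thus, uniformly over all frames $\hat x$
and all states $x$,
\begin{equation}
Jx=S(\hat x)-g\,q(x)\one+z(\hat x)+A(x-\hat x)+o(1).
\label{eq:decomp}
\end{equation}
The matrix $A^\mu$ is independent of the frames at $\mu$. The history of the
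network enters only through $q(x)$ and $A(x-\hat x)$, and we bound the latter
for all nearby $x$ at once. This use of a union bound over a Hamming ball
follows the work of \citet{Newman88} and \citet{Komlos88} on static memories.

Put $\rho(\hat x)=1$ for a dense frame of Bernoulli patterns, and
$\rho(\hat x)=f$ in every other case. Then $z(\hat x)=A^\mu b$ for a vector
$b\in\{0,\pm1\}^N$ with at most $(\rho(\hat x)+o(1))N$ nonzero entries. Indeed,
we may take $b=\hat x$, except for a dense frame of fixed-size patterns, where
$A^\mu\one=0$ lets us take $b=\hat x-\one$. The following two lemmas are
proved in the Appendix.

\begin{lemma}\label{lem:clt}
Let $\hat x$ be a frame at a given $\mu$, with limiting activity $\hat q$.
The joint empirical distribution of the patterns near $\mu$ and of
$z(\hat x)$ converges in probability to that of independent Bernoulli$(f)$
variables and an independent $\mathcal N(0,\sigma^2)$ variable. Here
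$\sigma^2=2\omega\alpha\hat q$ for Bernoulli patterns and
$\sigma^2=2\omega\alpha\hat q(1-\hat q)$ for fixed-size patterns.
\end{lemma}

\begin{lemma}\label{lem:count}
For each $\zeta\in(0,1]$ there is $c_0>0$, depending only on $\zeta$ and $K$,
with the following property. Let $0<s\le1/4$, and call $\lambda\ge1$
admissible if $\lambda^2s\le c_0v$.

(a) Let $s\le c\le1$ and $\rho\in\{f,1\}$. For each $\mu$, let $C_\mu$ be a set
of neurons determined by the patterns near $\mu$, with
$\max_\mu|C_\mu|\le(c+o(1))N$. Suppose that an admissible $\lambda$ satisfies
\begin{equation}
\lambda\gamma>(1+\zeta)\omega\alpha\rho\lambda^2+\ln(2ec/s).
\label{eq:Ca}
\end{equation}
Then w.h.p., for every $\mu$ and every frame $\hat x$ at $\mu$ with
$\rho(\hat x)\le\rho$, fewer than $sN$ neurons of $C_\mu$ have
$|z_i(\hat x)|\ge\gamma$.

(b) Suppose that an admissible $\lambda$ satisfies
\begin{equation}
\lambda\eta>4(1+\zeta)\omega\alpha s\lambda^2+5\ln(2e/s).
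\label{eq:Cb}
\end{equation}
Then w.h.p., for all states with $d(x,x')\le4s$, fewer than $sN$ neurons have
$|(A(x-x'))_i|\ge\eta$.
\end{lemma}

Finally, we put the two directions into a common form. For forward replay,
let $y(t)=x(t)$ and $\chi_t=1$. For backward replay, let $y(t)=x(t)$ and
$\chi_t=-1$ at even times, and let $y(t)=\one-x(t)$ and $\chi_t=1$ at odd
times. In every case $y_i(t+1)=1$ if $V_i=\chi_t(u_i(t)-\theta)$ is positive,
and $y_i(t+1)=0$ if $V_i$ is negative.

Let $\hat y$ be a sparse frame at $\mu=\pm t$. Let $\hat x$ be obtained from
$\hat y$ as $x(t)$ is from $y(t)$. Equation \eqref{eq:decomp} becomes
\begin{equation}
V=T-\tau_t\one+\chi_tz(\hat x)+\chi_tA(x(t)-\hat x)+o(1),
\label{eq:V}
\end{equation}
where $\tau_t=\chi_t(\theta+g\,q(x(t)))$ is the effective threshold and
$T=\pm S(\hat y)$. Explicitly,
\begin{align}
T&=\textstyle\sum_kw_k(\xi^{\mu\pm k}-\xi^{\mu\mp k})
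&&\mbox{if }\hat y=\xi^\mu,\label{eq:T0}\\
T&=(1-f)\xi^{\mu\pm1}-\xi^{\mu\mp1}+f\xi^{\mu\mp3}
&&\mbox{if }\hat y=y^\mu_\pm\mbox{ and }K=1.\label{eq:T1}
\end{align}

\section{Results}
We first determine where each kind of replay occurs.

\begin{theorem}\label{th:phase}
Let $K=1$ and $0<f<1/2$, with patterns from either ensemble. Assume that none
of $|\theta+gf|$, $|\theta+gv|$ and $|\theta+g(1-v)|$ belongs to
$\{0,f,1-f,1\}$. There is $\alpha_0(f,\theta,g)>0$ such that, for
$0<\alpha<\alpha_0$, the network replays backward if and only if
\begin{equation}
f<-\theta-gv<1-f\quad\mbox{and}\quad f<\theta+g(1-v)<1-f,
\label{eq:back}
\end{equation}
and it replays forward if and only if
\begin{equation}
f<\theta+gv<1-f\quad\mbox{and}\quad 0<\theta+gf<1 .
\label{eq:forw}
\end{equation}
\end{theorem}

\begin{proof}
We use $\hat y=\xi^0$ at $t=0$ and $\hat y=y_\pm^{\pm t}$ afterward. Let
$\hat\tau_t$ be the value of $\tau_t$ at the limiting activity of the frame:
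\[
\begin{array}{l|ccc}
 & t=0 & t\mbox{ odd} & t\ge2\mbox{ even}\\ \hline
\mbox{forward} & \theta+gf & \theta+gv & \theta+gv\\
\mbox{backward} & -\theta-gf & \theta+g(1-v) & -\theta-gv
\end{array}
\]
The components of $T$ lie in $\{0,\pm f,\pm(1-f),\pm1\}$. Choose
$\gamma\in(0,1)$ so that every $\hat\tau_t$ is farther than $3\gamma$ from
this set.

Take $\zeta=1$, $\ell=\ln(2e/s)$ and $\lambda=6\ell/\gamma$. Choose $s$ so
small that $\lambda$ is admissible, $4|g|s<\gamma$ and $4s<f/2-f^2$. For
$\alpha<\alpha_0=\ell/(2\lambda^2)$, conditions \eqref{eq:Ca} and
\eqref{eq:Cb} hold with $c=\rho=1$ and $\eta=\gamma$. Let $y^*$ be the
indicator vector of $\{i:T_i>\hat\tau_t\}$. Lemma~\ref{lem:count} and
\eqref{eq:V} show that, w.h.p., for all $t$,
\begin{equation}
d(y(t),\hat y)\le4s\quad\Longrightarrow\quad d(y(t+1),y^*)\le2s .
\label{eq:step}
\end{equation}

For $t\ge1$, equation \eqref{eq:T1} gives the following limiting distances.
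\[
\begin{array}{c|cccc}
\hat\tau_t & (0,f) & (f,1-f) & (1-f,1) & (1,\infty)\\ \hline
d(y^*,\xi^{\mu\pm1}) & f(1-v) & f^2 & f(1-v) & f
\end{array}
\]
For $t=0$, equation \eqref{eq:T0} gives the distance $f^2$ on $(0,1)$ and $f$
on $(1,\infty)$. In the two cases with distance $f^2$, the vector $y^*$ is
exactly the next frame $y_\pm^{\mu\pm1}$. If $\hat\tau_t<0$, then $y_i^*=1$
whenever $\xi_i^{\mu\mp1}=0$, so in the limit $d\ge(1-f)^2$ and $1-d\ge v$.
Thus in all the other cases the limit of $D(y^*,\xi^{\mu\pm1})$ is at least
$v$.

Our choice of $s$ gives $f^2+2s<f/2<v-2s$. Hence, by \eqref{eq:step} and
induction, \eqref{eq:replay} holds w.h.p.\ if $\hat\tau_0\in(0,1)$ and
$\hat\tau_1,\hat\tau_2\in(f,1-f)$. Otherwise it fails w.h.p.\ by time $3$. In
the forward direction this is \eqref{eq:forw}.

In the backward direction it remains to see that \eqref{eq:back} implies
$\hat\tau_0\in(0,1)$. Adding its two conditions gives $0<g(1-2v)<2(1-f)$.
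Since $v<1/4$, we obtain $0<gf^2<2vf/(1-2v)<f$. Therefore
$\hat\tau_0=\hat\tau_2-gf^2$ lies in $(0,1)$.
\end{proof}

A threshold satisfying \eqref{eq:back} exists exactly when
\begin{equation}
\frac{2(1-f)}{1-2v}<\epsilon p<\frac{2(1-f)^2}{f(1-2v)} .
\label{eq:range}
\end{equation}
The lower end tends to $2$ as $f\to0$. For sparse patterns, the total excess
of depression therefore need only be slightly larger than the depression
caused by two patterns. In the range \eqref{eq:range} we have $0<gf^2<f$, so
\eqref{eq:forw} can also be satisfied. For example, let $f=0.1$ and
$\epsilon=9/p$, so that $g=1$. At small loading rates, the threshold
$\theta=0.52$ used by \citet{MO04} gives forward replay, and $\theta=-0.52$
gives backward replay with the same weights.

Theorem~\ref{th:phase} leaves open whether cross-talk could produce backward
replay in a balanced network at larger loading rates, or on the excluded
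lines. The next result rules out both possibilities in the original model
when $f\le1/3$. Its proof is a cavity argument in the spirit of
\citet{Mezard87}.

\begin{theorem}\label{th:need}
Let $K=1$, with Bernoulli patterns and $f\le1/3$. If $g\le0$, then for every
$\theta$ and every $\alpha>0$, the backward condition \eqref{eq:replay} fails
w.h.p.\ by time $2$.
\end{theorem}

\begin{proof}
\emph{The first step.} Put $\theta_0=\theta+gf$. By \eqref{eq:decomp} and
Lemma~\ref{lem:clt}, the limiting statistics of $x(1)$ are those of
$F(\xi^1-\xi^{-1}+z-\theta_0)$, with $z\sim\mathcal N(0,2\alpha f)$. This
expression is nonincreasing in $\xi^{-1}$, so
\begin{equation}
d(x(1),\xi^{-1})\ge f-o(1).
\label{eq:neg}
\end{equation}
If $\theta_0\ge0$, the neurons with $\xi_i^1=\xi_i^{-1}=0$ give
$1-d(x(1),\xi^{-1})\ge(1-f)^2/2-o(1)$. This exceeds $f/2$, and replay fails
at time $1$.

Assume from now on that $\theta_0<0$. Since $\xi^1-\xi^{-1}+z$ is symmetric,
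$q(x(1))$ tends to a limit $q_1>1/2$. As $g\le0$,
\[
\theta_1=\theta+gq_1\le\theta_0<0 .
\]
Lemma~\ref{lem:clt} also gives $m^{0}(x(1))\to0$, $m^{1}(x(1))\to a_+$ and
$m^{-1}(x(1))\to-a_-$, with constants $a_\pm\ge0$.

We claim that all the other overlaps of $x(1)$ are uniformly $o(1)$. For
$\nu\notin\{0,\pm1\}$, let $\tilde A$ be $A$ without the two links that
contain $\xi^\nu$, and put $\tilde x_i=F((\tilde A\xi^0)_i-\theta_0)$. This
state is independent of $\xi^\nu$. Hoeffding's inequality therefore gives
$m^\nu(\tilde x)=o(1)$, uniformly in $\nu$. Since
$\max_{\nu\ne0}|m^\nu(\xi^0)|=o(1)$, the states $\tilde x$ and $x(1)$ differ
only where $|u_i(0)-\theta|\le o(1)$, again uniformly in $\nu$. By
Lemma~\ref{lem:clt} there are $o(N)$ such neurons. This proves the claim.

\emph{The second step.} Condition on $\xi^0$, and let $R=\{i:\xi_i^0=0\}$.
Choose a uniformly random set $I\subset R$ of fixed size $n$. Call
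$(\xi_i^\nu)_\nu$ row $i$. Each $x_j(1)$ depends only on row $j$ and on the
rows outside $R$. Let $x'$ be $x(1)$ with its entries in $I$ set to zero.
Given $I$, the numbers
\[
h_\nu=m^{\nu-1}(x')-m^{\nu+1}(x')
\]
are then independent of the rows in $I$. They satisfy $h_{-2}\to a_-$,
$h_2\to a_+$ and $h_0\to-a_--a_+$, while
$h_*=\max_{\nu\notin\{0,\pm2\}}|h_\nu|=o(1)$.

We have $Ax'=\sum_\nu h_\nu\bx^\nu$. Also $A_{ij}=o(1)$ for $i,j\in I$,
because its second moment is $O(1/N)$. Thus \eqref{eq:comp} gives, for
$i\in I$,
\[
u_i(1)-\theta=a_-\xi_i^{-2}+a_+\xi_i^{2}+Z_i-\theta_1+o(1),\qquad
Z_i=\sum_{\nu\notin\{0,\pm2\}}h_\nu\bx_i^\nu .
\]
Given $h$, the $Z_i$ are independent, identically distributed, centered, and
independent of the $\xi_i^{\pm2}$. If their variance is below $h_*$, then
$Z_i=o(1)$. Otherwise the Berry--Esseen theorem shows that their distribution
function is within $O(\sqrt{h_*})$ of a centered Gaussian one. Every centered
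Gaussian density is at most $1/|\theta_1|$ on $(-\infty,\theta_1/2]$. In both
cases, therefore, the $o(1)$ term w.h.p.\ changes no $x_i(2)$ with $i\in I$,
and the probabilities
\[
Q_k=\mathrm{Prob}\bigl[a_-k+a_+\xi_i^2+Z_i\ge\theta_1\mid h\bigr]
\]
satisfy $Q_1\ge Q_0\ge1/2-o(1)$.

Consequently the indicators of $x_i(2)\ne\xi_i^{-2}$, $i\in I$, agree w.h.p.\
with conditionally independent variables of mean $\pi=(1-f)Q_0+f(1-Q_1)$. Here
\[
\pi\ge\frac{1-f}2-o(1)\ge f-o(1),\qquad 1-\pi\ge f(1-Q_0+Q_1)\ge f .
\]
By Chebyshev's inequality, the average of these indicators is within
$n^{-1/4}$ both of $\pi$ and of the frequency of mismatches in $R$, except
with probability $O(n^{-1/2})+o(1)$. Since $n$ is arbitrary, that frequency
lies in $[f-o(1),1-f+o(1)]$. As $|R|/N\to1-f$, we conclude that
$D(x(2),\xi^{-2})\ge v-o(1)>f/2$.
\end{proof}

Finally, we determine how many patterns can be replayed.

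\begin{theorem}\label{th:cap}
Fix the window, $\theta$ and $g$, and let $f\to0$ after $N\to\infty$.

(a) If $w_*<\theta<1$, then in both ensembles
\[
\alpha_C^+\sim\frac{\theta^2}{4\omega f|\ln f|}.
\]

(b) If $w_*<-\theta<1$ and $w_*<\theta+g<1$, then
\[
\alpha_C^-\sim
\begin{cases}
\dfrac{\min(-\theta,\theta+g)^2}{4\omega f|\ln f|}
 &\mbox{for fixed-size patterns},\\[3mm]
\dfrac{(\theta+g)^2}{4\omega|\ln f|}
 &\mbox{for Bernoulli patterns}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Put $L=|\ln f|$ and $s=f/L^3$, so that $\ln(2e/s)\sim L$. We use the frame
$\hat y=\xi^{\pm t}$ at every time. If $d(y(t),\hat y)\le4s$, then
$\tau_t=\tau+O(f)$ and $\rho(\hat x)=\rho$, where the \emph{type}
$(\tau,\rho)$ of the step is as follows. A forward step has type
$(\theta,f)$. A backward step from an even time has type $(-\theta,f)$. A
backward step from an odd time has type $(\theta+g,f)$ for fixed-size
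patterns and $(\theta+g,1)$ for Bernoulli patterns. Define
\[
\alpha(\tau,\rho)=\frac{\tau^2}{4\omega\rho L},
\]
and let $\alpha^*$ be its minimum over the types that occur. We must show
that $\alpha_C^\pm\sim\alpha^*$.

Fix $\beta\in(0,1/2)$ and take $\zeta=\beta$. Choose $\eta>0$ with
$4\eta<\min(\beta^2\tau,\,1-\tau,\,\tau-w_*)$ for each type. From now on $f$
is sufficiently small, depending on these choices. Every $\lambda$ used below
is $O(L)$, and hence admissible. We consider only
$\alpha\le(1+\beta)\alpha^*$, so that $\omega\alpha s\le L^{-4}$. Condition
\eqref{eq:Cb} then holds with $\lambda=6L/\eta$. Thus, w.h.p., whenever
$d(y(t),\hat y)\le4s$,
\begin{equation}
|(A(x(t)-\hat x))_i|<\eta\quad\mbox{for all but }sN\mbox{ neurons}.
\label{eq:err}
\end{equation}
Let $C_\mu$ be the set of neurons that are active in at least one of the $2K$
patterns in \eqref{eq:T0}. It has at most $(2Kf+o(1))N$ elements, and $T_i=0$
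outside it.

\emph{A step succeeds if $\alpha\le(1-\beta)\alpha(\tau,\rho)$.}
Apply Lemma~\ref{lem:count}(a) to all neurons, with $c=1$,
$\gamma=\tau-2\eta$ and $\lambda=2L/\tau$. The left side of \eqref{eq:Ca} is
$(2-4\eta/\tau)L$. The right side is at most $(1-\beta^2)L+\ln(2e/s)$, which
is smaller. Apply the lemma again to $C_\mu$, with $c=2Kf$, $\gamma=\eta$ and
$\lambda=\sqrt L$. Now the left side is $\eta\sqrt L$ and the right side is
$O(\ln L)$.

Discard the exceptional neurons of these two applications and of
\eqref{eq:err}. Discard also the $O(f^2)N<sN$ neurons that are active in two
or more of the $2K$ patterns. At most $4sN$ neurons are discarded. For the
others, \eqref{eq:V} gives
\[
\begin{array}{ll}
V_i\le-\eta+O(f)<0 & \mbox{if }i\notin C_\mu,\\
V_i\le w_*+2\eta-\tau+O(f)<0 & \mbox{if }i\in C_\mu\mbox{ and }\xi_i^{\mu\pm1}=0,\\
V_i\ge1-2\eta-\tau-O(f)>0 & \mbox{if }\xi_i^{\mu\pm1}=1 .
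\end{array}
\]
So $d(y(t),\xi^\mu)\le4s$ implies $d(y(t+1),\xi^{\mu\pm1})\le4s$. This holds
w.h.p.\ for all steps of the given type at once. Since $4s<f/2$, induction
gives $\alpha_C^\pm\ge(1-\beta)\alpha^*$.

\emph{A step fails if $\alpha\ge(1+\beta)\alpha(\tau,\rho)$.}
Let $t\in\{0,1\}$ and suppose that $d(y(t),\xi^\mu)\le4s$. The variance in
Lemma~\ref{lem:clt} satisfies
\[
\sigma^2\ge2\omega\alpha\rho(1-f)\ge(1+\beta)(1-f)\frac{\tau^2}{2L}.
\]
By the choice of $\eta$, there is a constant $\kappa$ with
$(1+2\eta/\tau)^2/(1+\beta)<\kappa<1$. The Gaussian tail estimate shows that,
w.h.p., at least $f^\kappa N$ neurons have $\chi_tz_i>\tau+2\eta$. After we
discard $C_\mu$ and the exceptions to \eqref{eq:err}, all of these have
$y_i(t+1)=1$ and $\xi_i^{\mu\pm1}=0$. Likewise, $(1/2+o(1))N$ neurons have
$\chi_tz_i<0$, and those not discarded have $y_i(t+1)=\xi_i^{\mu\pm1}=0$.
Hence
\[
D(y(t+1),\xi^{\mu\pm1})\ge f^\kappa-O(f)>f/2 .
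\]

Now take $\alpha=(1+\beta)\alpha^*$. If the type of the first step attains
$\alpha^*$, replay fails at time $1$. Otherwise the type of the second step
attains it, and the ratio of $\alpha(\tau,\rho)$ for the first step to
$\alpha^*$ is either a constant greater than $1$ or tends to infinity. For
small $\beta$ the first step then succeeds, and replay fails at time $2$.
Thus $\alpha_C^\pm\le(1+\beta)\alpha^*$. Since $\beta$ is arbitrarily small,
the theorem follows.
\end{proof}

In particular, take fixed-size patterns, $w_*<\tau<1$ and $g=2\tau$. The same
matrix $J$ replays forward at $\theta=\tau$ and backward at $\theta=-\tau$.
Both capacities are asymptotic to $\tau^2/(4\omega f|\ln f|)$, which is also
the forward capacity of the precisely balanced network at threshold $\tau$.

\section{Summary and Discussion}
We have shown that an excess of LTD that vanishes as $N\to\infty$ can reverse
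the direction of retrieval in an associative memory trained by STDP. The
compensation term makes the effective threshold depend on the activity. For
forward retrieval this is only a shift. For backward retrieval it supplies a
threshold that changes sign at every step, and the weights then act as if the
sequence had been learned in the opposite order. A uniform constant input
selects the direction. The replay also tolerates errors in the cue, since the
inductions in Theorems~\ref{th:phase} and \ref{th:cap} start from any state
within distance $4s$ of $\xi^0$.

The two directions respond differently to the statistics of the patterns.
Fluctuations of order $\sqrt N$ in the sizes of the patterns do not affect
the forward capacity to leading order. By Theorem~\ref{th:cap}, they reduce
the backward capacity by a factor of order $f$, because the dense states
receive the additional noise $A\one$.

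The results have several limits. Every second state of the backward replay is
a population burst in which the pattern appears as the silent neurons. This
differs from the sparse activity recorded in the hippocampus, and we do not
claim that the hippocampus uses this mechanism. In the original model the
inversion of the first step cannot be avoided, because \eqref{eq:neg} holds
for all $\theta$, $g$ and $\alpha$. The proofs use synchronous updating. The
statements that replay fails concern retrieval from a stored pattern, as in
\citet{MO04}, and do not exclude orbits reached from specially prepared
states. We have not determined the capacity at a fixed value of $f$.

\section*{Appendix. Derivation of the Cross-Talk Estimates}
For deterministic vectors $a$ and $b$, put
\[
X_\nu=\frac{a\cdot\bx^\nu}{\sqrt{Nv}},\qquad
Y_\nu=\frac{b\cdot\bx^\nu}{\sqrt{Nv}} .
\]
If $M$ is the sum of a deterministic set of links, then $a^\top Mb$ is the sum
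of the corresponding terms $w_k(X_{\nu+k}Y_\nu-X_\nu Y_{\nu+k})$. These terms
are centered. For $p>2K$ they are uncorrelated, because each of two different
links contains a pattern that the other does not. The variance of one term is
\begin{equation}
2w_k^2\bigl(\E X^2\,\E Y^2-(\E XY)^2\bigr).
\label{eq:var}
\end{equation}
Here $\E Y^2=\|b\|^2/N$ for Bernoulli patterns and
$\E Y^2=(\|b\|^2-(b\cdot\one)^2/N)/(N-1)$ for fixed-size patterns, and
similarly for $X$.

For $b\in\{0,\pm1\}^N$, both ensembles satisfy
\begin{equation}
\E e^{t\,b\cdot\bx}\le e^{2vt^2\|b\|^2}\quad(|t|\le\tfrac12),\qquad
\E e^{t\,b\cdot\bx}\le e^{t^2\|b\|^2/4}\quad(t\in\mathbb R).
\label{eq:lin}
\end{equation}
To see this, separate the positive and negative entries of $b$ by the
Cauchy--Schwarz inequality. The moment generating function of a
hypergeometric variable is at most that of the corresponding binomial
variable \citep[Theorem 4]{Hoeffding63}. For a single entry we have
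$\E e^{y\bx_i}\le e^{vy^2}$ when $|y|\le1$, and $\E e^{y\bx_i}\le e^{y^2/8}$
for all $y$. Taking $y=\pm2t$ gives \eqref{eq:lin}.

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
Condition on the patterns near $\mu$. Take $M=A^\mu$ and $b=\hat x$, and let
$a$ have entries $c_1,c_2$ at two neurons $i\ne j$ and zeros elsewhere. Then
$N\E X^2\to c_1^2+c_2^2$ and $\E XY=O(1/N)$, while $\E Y^2$ tends to $\hat q$
or $\hat q(1-\hat q)$ according to the ensemble. By \eqref{eq:var}, the
variance of $c_1z_i+c_2z_j$ tends to $(c_1^2+c_2^2)\sigma^2$.

Grouped by $\nu$, the terms form $O(N)$ centered $K$-dependent variables.
Their fourth moments are $O(N^{-2})$, since $X=O(N^{-1/2})$ and
$\E Y^4=O(1)$ by \eqref{eq:lin}. Such a sum is asymptotically normal when its
variance has a positive limit \citep{Berk73}. Hence $(z_i,z_j)$ tends to a
pair of independent $\mathcal N(0,\sigma^2)$ variables along every sequence
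of pairs, and so uniformly over pairs. The lemma follows from Chebyshev's
inequality, applied within each class of neurons that have given entries in
the near patterns.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $0<r\le1$, and let $a,b\in\{0,\pm1\}^N$ have at most $sN$ and $rN$ nonzero
entries, respectively. We first show that, for admissible $\lambda$ and all
large $N$, uniformly in $a$, $b$ and $M$,
\begin{equation}
\E\exp(\lambda\,a^\top Mb)\le
\exp\bigl((1+\zeta)\,\omega\alpha\lambda^2srN\bigr).
\label{eq:mgf}
\end{equation}

\emph{A bounded number of links.} Let $Z$ be a sum of at most $n$ link terms,
and let $0\le t\le n\lambda$. Assume $c_0\le1/(64n^4)$. Then
$\Lambda=4n^2\lambda$ satisfies $\Lambda s\le\Lambda^2s\le v/4$.

In $\Lambda X_1Y_2$, the coefficient of $b\cdot\bx^2$ has absolute value at
most $\Lambda s/v\le1/4$. We may therefore average over $\xi^2$ with the first
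bound in \eqref{eq:lin}:
\[
\E e^{\pm\Lambda X_1Y_2}\le
\E\exp\Bigl(\frac{2\Lambda^2(a\cdot\bx^1)^2}{Nv}\Bigr)
\le\Bigl(1-\frac{2\Lambda^2s}{v}\Bigr)^{-1/2}\le\sqrt2 .
\]
The middle inequality follows from the second bound in \eqref{eq:lin}, after
writing $e^{y^2/2}=\E e^{yG}$ with $G$ standard Gaussian. Since $Z$ consists
of at most $2n$ such products, with coefficients of absolute value at most
$1$, convexity gives $\E e^{2t|Z|}\le2\sqrt2$.

For large $N$, the first bound in \eqref{eq:lin} also gives
$\E e^{|X|/\sqrt s}\le2e^2$ and $\E e^{|Y|/\sqrt r}\le2e^2$. Thus $\E Z^6$ is
at most $(sr)^3$ times a constant depending only on $n$. We now use
$e^y\le1+y+y^2/2+|y|^3e^{|y|}$ and the Cauchy--Schwarz inequality to obtain
\begin{equation}
\ln\E e^{tZ}\le\frac{t^2}2\E Z^2+B_n(\lambda^2sr)^{3/2},
\label{eq:local}
\end{equation}
where $B_n$ depends only on $n$.

\emph{All links.} Fix $\delta\in(0,1/2)$ and put $H=\lceil K/\delta^2\rceil$.
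Cut the cycle into arcs whose lengths lie between $H$ and $2H$. Write
$a^\top Mb=Z'+Z''$, where $Z'$ collects the links inside arcs and $Z''$
collects the links that cross cuts. The contributions of different arcs to
$Z'$ are independent. Since $H\ge2K$, so are the contributions of different
cuts to $Z''$. Each contribution has at most $n=2HK$ terms, and
$n\ge1/\delta$.

At most $K$ links of each lag cross a given cut, and there are at most $p/H$
cuts. By \eqref{eq:var},
\[
\E Z'^2\le W,\qquad \E Z''^2\le\delta^2W,\qquad
W=2\omega p\,sr\Bigl(\frac N{N-1}\Bigr)^2 .
\]
H\"older's inequality and \eqref{eq:local} give
\begin{align*}
\ln\E e^{\lambda(Z'+Z'')}
&\le(1-\delta)\ln\E e^{\lambda Z'/(1-\delta)}
 +\delta\ln\E e^{\lambda Z''/\delta}\\
&\le\frac{\lambda^2W}2\Bigl(\frac1{1-\delta}+\delta\Bigr)
 +B_n\,p\,\lambda^2sr\sqrt{c_0}.
\end{align*}
Choose $\delta$ so that $1/(1-\delta)+\delta<1+\zeta/2$, and then $c_0$ so
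that $B_n\sqrt{c_0}<\zeta/2$. Since $\omega\ge1$, this proves \eqref{eq:mgf}.

\emph{Part (a).} Choose $c'$ and $r$ slightly larger than $c$ and $\rho$, or
equal to $1$ where these are $1$, so that \eqref{eq:Ca} still holds with the
new values. Fix a frame at $\mu$ and condition on the patterns near $\mu$. We
may assume that $|C_\mu|\le c'N$ and that $z=A^\mu b$, where $b$ has at most
$rN$ nonzero entries, since this holds w.h.p.\ for all frames.

Suppose that at least $sN$ neurons of $C_\mu$ have $|z_i|\ge\gamma$. Then some
$a\in\{0,\pm1\}^N$, supported on $\lfloor sN\rfloor$ neurons of $C_\mu$,
satisfies $a^\top A^\mu b\ge\gamma\lfloor sN\rfloor$. There are at most
$(2ec'/s)^{sN}$ such vectors. By \eqref{eq:mgf} and Markov's inequality, the
probability of this event is at most
\[
\exp\Bigl(-sN\bigl[\lambda\gamma-(1+\zeta)\omega\alpha r\lambda^2
-\ln(2ec'/s)\bigr]+\lambda\gamma\Bigr).
\]
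This is exponentially small, so we can sum it over the $6p$ frames.

\emph{Part (b).} Use the same argument with $M=A$, $b=x-x'$, $r=4s$, and
$\eta$ in place of $\gamma$. We now also sum over $b$. There are at most
$(2e/s)^{sN}$ choices of $a$ and at most $(2e/s)^{4sN}$ choices of $b$. By
\eqref{eq:Cb}, the total probability is exponentially small.
\end{proof}

\end{document}
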